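# When More Is More: Ordinal Comparisons with Unknown Link and Pattern Attain the Oracle Limit of Ranking Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal paired comparisons record which item is preferred and how strongly. Xu, Zhang and Wang (2025) showed that a counting algorithm ranks better when the strengths are discarded. This paper determines what the strengths are worth to the best algorithm, and shows that their full value is available without knowing how they are generated. For evenly spaced scores and a broad class of monotone response models, which may have jumps, cusps or singular parts, we find the exact exponent of the optimal Kendall tau error and the sharp threshold for exact recovery. One polynomial-time algorithm, given neither the link function nor the pattern function, attains both. For smooth models the same conclusion holds with unevenly spaced scores. We prove that it can fail when roughness and uneven spacing occur together. These results give the exact cost of binarization. It multiplies the required sample size by a constant for smooth patterns, by order $\log n$ for the square-root pattern simulated by Xu et al., and by order $n$ for threshold patterns, where $n$ is the number of items.

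## 1 Introduction

Surveys, tournaments and feedback systems for language models often record the strength of a preference along with its direction. Xu et al. (2025) model such data through a link function $\phi$, which governs the sign of a response, and a pattern function $\psi_\gamma$, which governs its magnitude at score gap $\gamma$. They prove that summing signs gives a better error exponent than summing raw responses. This settles the comparison between two counting rules. A designer of a feedback system needs to know more: how well can *any* method rank from ordinal data, and can that accuracy be reached when $\phi$ and $\psi_\gamma$ are unknown?

One line of work obtains sharp limits under a known binary model. Chen, Gao and Zhang (2022) find the exact Kendall tau exponent for the Bradley–Terry–Luce (BTL) model. He (2021) studies exact recovery for a known probability matrix in terms of squared distances between its rows. Braverman and Mossel (2008) and Mao et al. (2018) obtain optimal or nearly optimal rates for noisy sorting, where the link is a step function.

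A second line avoids specifying the model. Shah and Wainwright (2018) show that counting wins is optimal up to constants in the worst case, although it can be far from optimal on a given instance. Under strong stochastic transitivity alone, such a loss is unavoidable. Chen, Gopi, Mao and Schneider (2017) prove that every top-$k$ algorithm needs, on some instance, $\Omega(\sqrt n/\log n)$ times as many samples as an oracle that knows the model. More recently, Song et al. (2026) establish asymptotic normality in a semiparametric comparison model with covariates, and Chen, Chakraborty and Bhadra (2026) quantify the Fisher information lost in converting ratings to rankings. To our knowledge, no earlier method attains the oracle's exact ranking exponent over a nonparametric class of unknown links, even for binary data.

We obtain three main results.

1. **The model need not be known or smooth.** For evenly spaced scores and monotone responses whose information is not concentrated at extreme gaps, one polynomial-time algorithm matches the oracle's error exponent. It also recovers the ranking exactly with $1+o(1)$ times the oracle's sample size (Theorems 1 and 2). The class includes BTL and Thurstone models with bounded score range, noisy sorting, and ordinal models with arbitrarily rough parts.
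2. **Smoothness can replace even spacing.** For smooth models, a weighted count attains the same limits with unknown uneven scores (Theorem 3). The two conditions cannot both be dropped (Theorem 4).
3. **The cost of binarization is explicit.** It ranges from nothing to a factor of order $n$ in sample size (Theorem 5).

Several ingredients are borrowed. Shrinking a window over about $\log\log n$ fresh batches follows Mao et al. (2018). A preliminary solution followed by local likelihood maximization appears in Braverman and Mossel (2008) and Gao et al. (2017). Estimating a score function from the data goes back to Stone (1975) and Bickel (1982). What is new is a way to learn weights at every scale without smoothness, and an inequality showing that uncertainty about the opponents' ranks costs nothing in the exponent.

Section 2 gives the model and algorithm, Section 3 the optimality results, and Section 4 the cost of binarization. Section 5 concludes. The proofs are in the supplementary materials.

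**Notation and Definitions.** Write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The Bhattacharyya distance between discrete laws is $B(P,Q)=-\log\sum_y\sqrt{P(y)Q(y)}$. It is additive over products. Write $P\preceq Q$ if $Q(y)/P(y)$ is nondecreasing in $y$. Limits are taken as $n\to\infty$, and the positive constants $c,C$ may change from line to line.

## 2 Proposed Method

### 2.1 Ordinal Comparison Model

Let $\theta_{(1)}>\dots>\theta_{(n)}$ be the sorted scores. Item $i$ has unknown rank $r_i^\star$ and score $\theta_i=\theta_{(r_i^\star)}$. Comparing $i$ with $j$ produces a response $(u,v)$, which reads $(-u,v)$ from the side of $j$. Here $u$ lies in a fixed finite symmetric set of integers, and $v\in[K]$ for a fixed $K$. The two components are independent, with laws $U_\gamma$ and $V_\gamma=V_{-\gamma}$ at gap $\gamma=\theta_i-\theta_j$.

The model of Xu et al. (2025) is the case where $u$ is the sign and $v$ the magnitude:
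$$U_\gamma(\pm1)\propto e^{\pm\phi(\gamma)},\qquad V_\gamma(k)\propto e^{\psi_\gamma(k)},\tag{1}$$
with $\phi$ odd and increasing. Taking $v$ constant and $u$ ordinal covers models such as that of Agresti (1992).

There are $L$ rounds. In each round, every pair is observed with a fixed probability $p\in(0,1]$, independently of everything else. An unobserved response is recorded as a special symbol. Let $P_\gamma$ be the law of the resulting observation. If two response laws are at Bhattacharyya distance $x$, the observation laws are at distance
$$F(x)=-\log(1-p+pe^{-x}).$$

The loss $\mathrm{inv}(\hat r,r^\star)$ is the number of misordered pairs. Dividing it by $\binom n2$ gives the normalized Kendall tau distance. An *oracle* knows the response laws and the sorted scores, but not $r^\star$.

Let $e_a$ be the Bhattacharyya distance between the laws of one full round before and after exchanging the items of ranks $a$ and $a+1$. Define
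$$E=L\min_a e_a,\qquad Z=\sum_{a=1}^{n-1}e^{-Le_a},$$
and let $L^\star$ be the real value of $L$ at which $Z=1$.

### 2.2 Monotone Responses on Evenly Spaced Scores

Suppose the scores are evenly spaced, as in the multiple-item simulations of Xu et al. The laws then depend only on the *lag* $t=r_j^\star-r_i^\star$, so we write $U_t,V_t,P_t$. They may change with $n$. Put $d_0^u=B(U_{-1},U_1)$ and $d_0^v=0$, and for $1\le t\le n-2$ put
$$d_t^u=B(U_t,U_{t+1}),\qquad d_t^v=B(V_t,V_{t+1}).$$
Let $d_t=d_t^u+d_t^v$ and $\Delta=\sum_{t\ge0}d_t$. Listing the comparisons affected by an exchange gives
$$e_a=F(d_0)+2\sum_{t=1}^{a-1}F(d_t)+2\sum_{t=1}^{n-a-1}F(d_t).\tag{2}$$

Set $m=n^{2/3}$, $\mathcal I^u=[0,n/2-m]$ and $\mathcal I^v=[m,n/2-m]$. Fix a constant $c_0>0$.

**Assumption 1 (Monotonicity).** All response probabilities are at least $c_0$. Moreover, $U_s\preceq U_t$ for $s<t$, and $V_s\preceq V_t$ for $0<s<t$.

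**Assumption 2 (Location of the information).**

(i) $\sum_{t\in\mathcal I^u}d_t^u+\sum_{t\in\mathcal I^v}d_t^v\ge c_0\Delta$, and the squared mean of $U_{\lfloor n/2\rfloor}$ is at least $c_0\Delta$.

(ii) $\sum_{t\le\log n}d_t^v+\sum_{t\ge n-n/\log n}d_t=o(\Delta)$.

(iii) If $p<1$, then among any $\lceil\log n\rceil$ consecutive terms of $(\dots,d_1,d_0,d_1,\dots)$, all but the largest sum to $o(1)$, uniformly.

Assumption 1 says that larger gaps make stronger responses more likely. Part (i) of Assumption 2 places a fixed share of the information at lags seen by every item. Part (ii) excludes concentration at the extreme lags, and part (iii) says that jumps of constant size are isolated. Neither assumption requires continuity. Section A.1 verifies them for fixed functions $\phi$ and $\psi_\gamma$ with arbitrary monotone rough parts.

### 2.3 Ranking Algorithm

Let $\ell=\lceil\log\log n\rceil$, $R=\ell^5$ and $L_0=\lfloor L/\ell^2\rfloor$. A *batch* consists of $2L_0$ unused rounds. Within a batch, half the observations of $\{i,b\}$ are assigned to the ordered pair $(i,b)$ and half to $(b,i)$. The data assigned to $(i,\cdot)$ form *row* $i$, so different rows are independent.

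For $h\in\{u,v\}$, let $x_{ib}^h$ be the average of component $h$ over the observations of $(i,b)$, counting missing values as zero. Set $x^h_{ii}=0$.

Given a winner for every pair, *sorting* means ranking the items by their numbers of losses. All ties are broken by a fixed rule.

**Stage 1 (Count).** On one batch, rank the items in decreasing order of $\sum_bx^u_{ib}$. Call the rank vector $\pi$.

**Stage 2 (Count with learned weights).** For $k=1,\dots,2\ell$, set $w=w_k=\lceil\ell^4n^{2^{-k}}\rceil$ and do the following.

- On one batch, let $\hat f^h(t)$ be the average of $x^h_{ib}$ over $\pi_b-\pi_i=t$. Put $\chi^h(t)=\exp\{-\mathrm{dist}(|t|,\mathcal I^h)/w\}$ and
$$\hat\omega^h(t)=\chi^h(t)\{\hat f^h(t+8w)-\hat f^h(t-8w)\}$$
if $\mathrm{dist}(|t|,\mathcal I^h)\le m/2$. Otherwise put $\hat\omega^h(t)=0$.
- On another batch, consider each pair with $|\pi_i-\pi_j|\le2w$. With $\rho=\min(\pi_i,\pi_j)$, decide the pair by the sign of
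$$T_{ij}=\sum_h\sum_b\hat\omega^h(\pi_b-\rho)(x^h_{ib}-x^h_{jb}),$$
where a positive value favors $i$. Decide all other pairs by $\pi$, and sort to obtain the new $\pi$.

**Stage 3 (Learn the laws).** Let $\bar t=\lfloor n-n/(4\log n)\rfloor$. On one batch, let $\hat P_t$ be the empirical law of the observations with $\pi_b-\pi_i=t$, for $1\le t\le\bar t$. Define $\hat P_{-t}$ by reflecting $u$. Let $H$ contain $0$, together with $\pm t$ for the $\ell^{25}$ positive lags $t$ with the largest $\|\hat P_{t+1}-\hat P_t\|$.

**Stage 4 (Test close pairs).** For each pair with $|\pi_i-\pi_j|\le2R$, put $\rho=\min(\pi_i,\pi_j)$ and
$$W=\{b:\mathrm{dist}(\pi_b-\rho,H)\le2\ell^{19}\},\qquad \mathcal O=\Big\{b\ne i,j:|\pi_b-\rho|\le n-\frac n{2\log n}\Big\}.$$
A *candidate* is a permutation $\sigma$ that equals $\pi$ outside $W$ and satisfies $\max_b|\sigma_b-\pi_b|\le R$. From all remaining rounds, take the comparisons of $i$ and $j$ with each other and with $\mathcal O$. Order $i,j$ as in the candidate that maximizes the likelihood of these data under $(\hat P_t)$. Decide all other pairs by $\pi$, and sort to obtain $\hat r$.

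Stages 1–3 use $o(L)$ rounds. Since $|W|\le C\ell^{44}$, each pair has at most $(2R+1)^{|W|}=n^{o(1)}$ candidates. The total cost is $O(n^2L+n^3)$ operations.

## 3 Does the Response Model Need to Be Known?

### 3.1 Oracle Ranking Problem

Consider first two items under (1). Exchanging them leaves the magnitude law unchanged, so $e_1=F(\log\cosh\phi(\gamma))$. This is the exponent that Xu et al. obtain for binarized counting. With more items, an exchange also changes the distances to third items, and the magnitudes become informative.

**Theorem 1 (Oracle lower bound).** *Suppose that response probabilities are bounded below and $\max_ae_a\le C\min_ae_a\le C^2$. Let $r^\star$ be uniformly distributed. Every oracle estimator $\hat r$ satisfies the following.*

1. *If $E\ge c\log n$, then $\mathbb E\,\mathrm{inv}(\hat r,r^\star)\ge Ze^{-o(E)}$.*
2. *If $L\le(1-\varepsilon)L^\star$ for a fixed $\varepsilon>0$, then $\mathbb P(\hat r=r^\star)\to0$.*

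### 3.2 Evenly Spaced Scores

**Theorem 2 (Oracle accuracy without smoothness).** *Under Assumptions 1 and 2, the conditions of Theorem 1 hold. The algorithm of Section 2.3 satisfies the following, uniformly in $r^\star$.*

1. *If $E\ge c\log n$ for any fixed $c>0$, then*
$$\mathbb E\,\mathrm{inv}(\hat r,r^\star)\le Ze^{o(E)}.\tag{3}$$
2. *If $L\ge(1+\varepsilon)L^\star$ for a fixed $\varepsilon>0$, then $\mathbb P(\hat r=r^\star)\to1$.*

Thus (2) determines both the optimal exponent and the recovery threshold of each individual model. Knowing the link and the pattern improves neither. Since $L^\star\min_ae_a\asymp\log n$, part 1 covers every sample size from a small fixed fraction of $L^\star$ upward.

Roughness is the main difficulty. Near a jump, the order of two items may depend on a single opponent. The preliminary ranking may misplace that opponent with probability far above the target error. Stage 4 therefore re-estimates such opponents together with the pair, and the proof shows that this extra freedom leaves the exponent unchanged.

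### 3.3 Unevenly Spaced Scores

For smooth models a simpler algorithm suffices. Run Stage 1 and cut $\pi$ into $\ell$ consecutive groups $\mathcal G_1,\dots,\mathcal G_\ell$ of nearly equal size. On one batch, let $\hat P_{k,k'}$ be the empirical law of the observations of $\mathcal G_k$ against $\mathcal G_{k'}$.

For a pair with $|\pi_i-\pi_j|\le2R$, choose $k$ with $i,j\in\mathcal G_k\cup\mathcal G_{k+1}$. In the remaining rounds, award an observation $y$ against $\mathcal G_{k'}$, for $|k'-k|\ge3$, the value
$$s_{k'}(y)=\frac{\hat P_{k,k'}(y)-\hat P_{k+1,k'}(y)}{\hat P_{k,k'}(y)}.$$
The item with the larger total wins the pair. Decide all other pairs by $\pi$, and sort.

**Theorem 3 (Smooth models).** *Suppose $c_0/n\le\theta_{(a)}-\theta_{(a+1)}\le\Gamma/n$ for fixed $c_0,\Gamma>0$. Let the response probabilities be fixed positive functions, continuous on $[-\Gamma,\Gamma]$ and continuously differentiable on $[0,\Gamma]$. Assume the mean of $U_\gamma$ has a positive derivative on $[0,\Gamma]$. If $I(\gamma)$ is the Fisher information of one response, then uniformly in $a$,*
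$$e_a=(1+o(1))\frac p4(\theta_{(a)}-\theta_{(a+1)})^2\sum_{b\ne a}I(\theta_{(a)}-\theta_{(b)}).\tag{4}$$
*Theorem 1 applies, and the algorithm above satisfies both conclusions of Theorem 2.*

The pattern need not be monotone here. The next result shows that Theorems 2 and 3 cannot be merged.

**Theorem 4 (Limit of adaptation).** *There is a sequence of binary links satisfying Assumptions 1 and 2 on evenly spaced scores, and two sequences of score vectors with adjacent gaps in $[1/(4n),2/n]$, with the following property. If $p=1$ and $L/(n\log n)\to\infty$, no estimator satisfies (3) at both score vectors, even if it knows the link.*

## 4 Cost of Binarization

Consider model (1) with $\theta_{(a)}=-a/n$. By (2), binarization preserves every $e_a$ if and only if the magnitude law is the same at all lags. The value of the magnitudes therefore depends on how their law changes with the gap.

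Let $L^\star_{\rm bin}$ be the threshold for binarized data, and let $X_\gamma\sim V_\gamma$. Define
$$I_u(\gamma)=\frac{\phi'(\gamma)^2}{\cosh^2\phi(\gamma)},\qquad \mathcal J[I]=\min_{0\le x\le1}\Big\{\int_0^xI+\int_0^{1-x}I\Big\}.$$

**Theorem 5.** *Let $\phi$ be continuously differentiable with $\phi'>0$, and let $K\ge2$. Then*
$$L^\star_{\rm bin}\sim\frac{4n\log n}{p\,\mathcal J[I_u]}.$$
*The ordinal thresholds are as follows. All these thresholds are sharp and are attained without knowing $\phi$ or $\psi_\gamma$.*

1. *(Smooth pattern.) If $\psi_\gamma$ is continuously differentiable in $\gamma\in[0,1]$ and $I_v(\gamma)=\mathrm{Var}\{(\partial_\gamma\psi_\gamma)(X_\gamma)\}$, then*
$$L^\star\sim\frac{4n\log n}{p\,\mathcal J[I_u+I_v]}.$$
2. *(Square-root pattern.) If $\psi_\gamma(k)=\psi_0(k)+\lambda\sqrt{k|\gamma|}$ with $\lambda>0$, then*
$$L^\star\sim\frac{8n}{p\lambda^2\,\mathrm{Var}(\sqrt{X_0})}.$$
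3. *(Threshold pattern.) Let $0<\gamma_0<1/2$. Suppose $V_\gamma=V^-$ for $|\gamma|<\gamma_0$ and $V_\gamma=V^+$ otherwise, where $V^-\preceq V^+$ are distinct positive laws. Then*
$$L^\star\sim\frac{\log n}{2F(B(V^-,V^+))}.$$

Case 2 with $\lambda=1/2$ contains the gap-dependent patterns in the simulations of Xu et al. Binarization helps their counting rule on these patterns, yet it raises the optimal sample size by an unbounded factor.

## 5 Summary

For monotone responses on evenly spaced scores, and for smooth responses on unevenly spaced scores, the oracle limit of ranking recovery is attainable in polynomial time with an unknown model. Discarding the magnitudes then costs anything from nothing to a factor of order $n$.

The results assume fixed $p$, response probabilities bounded below, and $E\gtrsim\log n$. They do not cover the sparse graphs, wide score ranges and weak signals that Chen, Gao and Zhang (2022) treat for BTL. The powers of $\log\log n$ in the algorithm are chosen for the proof, and we make no claim about its performance at moderate $n$.

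---

# Supplementary Materials

We label the items by their true ranks and take $n$ large. An event is *negligible* if its probability is at most $e^{-c\ell E}$. When $E\ge c\log n$, a union of polynomially many such events is negligible. Since $Z\ge e^{-CE}$, a negligible event contributes $o(Z)$ to the expected loss. Each batch is analyzed conditionally on earlier batches, outside the negligible events already excluded. Lemmas A1–A3 are stated and proved in Section A.3.

## A.1 Additional Discussions

**Rough fixed functions.** Take model (1) with $\theta_{(a)}=-a/n$ and fixed $\phi,\psi_\gamma$ that are right-continuous for $\gamma>0$. Suppose each $\psi_\gamma(k+1)-\psi_\gamma(k)$ is nondecreasing in $\gamma>0$. Suppose also that $\psi_\gamma$ is Lipschitz near $0$, and that both functions are Lipschitz on $[\gamma_0,1]$ for some $\gamma_0<1/2$. Elsewhere they are arbitrary. Then both assumptions hold.

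Assumption 1 is immediate. The mean of $U_t$ rises by a constant over $t\le n/4$, so Lemma A1(1) and Cauchy–Schwarz give $\sum_{t\in\mathcal I^u}d^u_t\ge c/n$. In the Lipschitz regions the relevant increments are $O(n^{-2})$. This gives (i) and (ii).

For (iii), let $\nu$ be the finite Stieltjes measure of $\phi(\gamma)+\psi_\gamma(K)-\psi_\gamma(1)$ on $(0,1]$. Then $d_t\le C\nu((t/n,(t+1)/n])$ for $t\ge1$. The mass of a short interval, apart from its largest atom, is uniformly small, and $\nu((0,\varepsilon])\to0$ as $\varepsilon\to0$.

**Monotonicity cannot be dropped from Theorem 2.** Let $n=3J$, $p=1$ and $\phi(\gamma)=\gamma$. Let $V_t$ equal one fixed law at lag $J$ and another at all other positive lags. Assumption 2 holds and $L^\star\asymp\log n$. However, exchanging $1+kJ$ with $2+kJ$ for all $k=0,1,2$ preserves the law of the magnitudes. The two rankings are at Bhattacharyya distance $O(L/n)$, so they cannot be distinguished when $L=o(n)$.

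## A.2 Proof of Theorems

### Proof of Theorem 1

**Step 1. One exchange.** Consider the comparisons of $a,a+1$ with each other and with any fixed set of opponents. Let $\mathsf P,\mathsf P'$ be their laws before and after the exchange. Put $D=B(\mathsf P,\mathsf P')\le Le_a$ and $\Lambda=\log(\mathsf P'/\mathsf P)$.

Under the product law $\mathsf M=e^D\sqrt{\mathsf P\mathsf P'}$, the variable $\Lambda$ is symmetric, as relabeling the two items shows. Its variance is at most $CD$ by Lemma A1(1). Hence $\mathsf M(0\le\Lambda\le C\sqrt E)\ge1/4$. Since $\mathsf P=e^{-D-\Lambda/2}\mathsf M$,
$$\mathsf P(\Lambda\ge0)\ge\tfrac14e^{-Le_a-C\sqrt E}.\tag{A1}$$

Now include all opponents. The two error probabilities of any test sum to at least $\sum\min(\mathsf P,\mathsf P')\ge\mathsf P(\Lambda\ge0)$. Pairing each ranking with its exchange at $a$, and summing over $a$, proves part 1.

**Step 2. Many exchanges.** Fewer rounds cannot help, so take $L=\lfloor(1-\varepsilon)L^\star\rfloor$. Then $E\asymp\log n$ and $Z\ge e^{\varepsilon E}$.

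Give $a$ the weight $e^{-Le_a}$, and choose a parity class of total weight at least $Z/2$. Retain each pair $\{a,a+1\}$ in this class independently with probability $1/\ell$. Split the log-likelihood ratio of a retained exchange as $\Lambda_a^{\rm in}+\Lambda_a^{\rm out}$, where the first term uses the comparisons with other retained pairs.

By Lemma A1(1), conditionally on retaining $a$,
$$\mathbb E|\Lambda_a^{\rm in}|\le C(E/\ell+\sqrt{E/\ell})\le CE/\ell.$$
Call a retained $a$ *good* if $|\Lambda_a^{\rm in}|\le E/\sqrt\ell$. The retained weight concentrates by Chebyshev's inequality. By Markov's inequality, the part that is not good is a vanishing fraction of it. The good indices therefore have weight at least $Z/(4\ell)$ with probability tending to one.

Given the retained pairs and the comparisons between different retained pairs, the variables $\Lambda_a^{\rm out}$ are independent and satisfy (A1). So, with probability tending to one, at least $e^{\varepsilon E/2}$ good indices have $\Lambda_a^{\rm out}\ge0$. The posterior probability of the true ranking is then at most $e^{-\varepsilon E/2+E/\sqrt\ell}\to0$.

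Finally, for every $\eta>0$ and every estimator,
$$\mathbb P(\hat r=r^\star)\le\eta+\mathbb P(\text{the posterior probability of }r^\star\text{ exceeds }\eta).$$
This proves part 2. ∎

### Proof of Theorem 2

Lemma A1(2) gives $\Delta\le C$. By (2) and Assumption 2(i), $e_a\asymp\Delta$ uniformly in $a$. Thus Theorem 1 applies, $E\asymp L\Delta$, and $L_0\asymp L/\ell^2$.

Let $f^h(t)$ be the mean of $x^h_{ib}$ at true lag $t$. The function $f^u$ is odd and nondecreasing, and $f^v$ is even and nondecreasing for $t>0$.

**Step 1. The initial count.** For $i<j$, the expected difference of the two counts is
$$\sum_{s=i}^{j-1}\{f^u(s)+f^u(n-s)\}\ge c(j-i)\sqrt\Delta.$$
By Hoeffding's inequality, the pair is misordered with probability at most $\exp\{-cL_0(j-i)^2\Delta/n\}$. This is negligible when $j-i\ge w_1/2$. Hence $\max_b|\pi_b-b|\le w_1$ outside a negligible event.

**Step 2. One refinement.** Suppose $\max_b|\pi_b-b|\le w=w_k$. Untested pairs are then decided correctly. We show that, outside a negligible event for the first batch, every tested pair $i<j$ satisfies
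$$\mathbb P(T_{ij}\le0)\le\exp\Big\{-\frac{cE(j-i)^2}{\ell^2w}\Big\}.\tag{A2}$$

Let $g^h(\tau)=|f^h(\tau+1)-f^h(\tau)|$, except that $g^v(0)=g^v(-1)=0$. Extend $g^h$ by zero outside its range. Then $g^h(\tau)=g^h(-\tau-1)$, and $g^h(\tau)^2\asymp d^h_\tau$ for $\tau\ge0$ by Lemma A1(1). Define
$$G^h(\tau)=\sum_{|\tau'-\tau|\le w}g^h(\tau'),\qquad M=\sum_h\sum_\tau\chi^h(\tau)g^h(\tau)G^h(\tau).$$
Assumption 2(i) gives $M\ge c\Delta$.

Let $\omega^h=\mathbb E\hat\omega^h$. The value $\mathbb E\hat f^h(t)$ is an average of values of $f^h$ within $2w$ of $t$. When $\mathrm{dist}(|t|,\mathcal I^h)\le m/2$, the function $f^h$ is monotone on $[t-10w,t+10w]$, because $w=o(m)$. For these $t$, the sign of $\omega^h(t)$ agrees with the direction of monotonicity, and
$$\chi^h(t)\sum_{\tau=t-6w}^{t+6w-1}g^h(\tau)\le|\omega^h(t)|\le\chi^h(t)\sum_{|\tau-t|\le10w}g^h(\tau).\tag{A3}$$

*The norm of the weights.* Cut the integers into blocks of length $w$. For each component $h$, let $\mu_\alpha$ be the sum of $g^h$ on block $\alpha$, and let $\chi_\alpha$ be a value of $\chi^h$ there. The function $\chi^h$ changes by a bounded factor over distances $O(w)$. Therefore
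$$\sum_h\|\omega^h\|^2\le Cw\sum_{h,\alpha}\chi_\alpha\mu_\alpha^2\le CwM.$$

*The mean of the statistic.* Put $t_b=\pi_b-\rho$. For $i\le s\le j$ we have $|t_b-(b-s)|\le4w$. With $\omega$ in place of $\hat\omega$, the mean of $T_{ij}$ is therefore
$$\sum_{s=i}^{j-1}\sum_h\sum_b|\omega^h(t_b)|\,g^h(b-s-1).$$
Fix $s$ and write $\tau=b-s-1$. If $\mathrm{dist}(|\tau|,\mathcal I^h)\le m/4$, then (A3) gives $|\omega^h(t_b)|\ge e^{-4}\chi^h(\tau)G^h(\tau)$.

As $b$ varies, $\tau$ covers either all such nonnegative values or all such negative values. The two sides contribute equally to $M$, up to a factor $e$. The values of $\tau$ at distance more than $m/4$ contribute at most $Cwe^{-m/(4w)}\Delta=o(\Delta)$. Hence the mean is at least $c(j-i)M$.

*The estimated weights.* By Lemma A2, $\sum_h\|\hat\omega^h-\omega^h\|^2=o(\Delta)$ outside a negligible event. On the opponents receiving weight, the difference between the two mean rows has norm at most $C(j-i)\sqrt\Delta$. Using $\hat\omega$ thus changes the mean by $o((j-i)\Delta)$, and the squared norm remains at most $CwM$. Hoeffding's inequality bounds the error probability by $\exp\{-cL_0(j-i)^2M/w\}$, which proves (A2).

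Since $w_{k+1}^2\ge\ell^4w_k/2$, errors with $j-i\ge w_{k+1}/2$ are negligible. In their absence, each item's number of losses is wrong by less than $w_{k+1}/2$, so sorting displaces it by at most $w_{k+1}$. This continues the induction over $k$.

**Step 3. The remaining errors are sparse.** In the last refinement, $w\le2\ell^4$. Tested pairs have true distance at most $4w$. Therefore the final $\pi$ satisfies $\max_b|\pi_b-b|\le8w\le R$.

The indicator $A_b=\mathbb I(\pi_b\ne b)$ depends only on the rows of the last batch within $12w$ of $b$. It vanishes if all pairs in that range are decided correctly. By (A2),
$$\mathbb P(A_b=1)\le q:=e^{-E/\ell^7}.$$
The variables $A_b$ in one residue class modulo $R$ are independent.

Fix weights $\zeta_b\in[0,1]$ and put $\lambda=E/(2\ell^7)\ge1$. Convexity gives $\mathbb Ee^{\lambda\zeta_bA_b}\le e^{\sqrt q\zeta_b}$. In each residue class, therefore, $\sum\zeta_bA_b\le\ell^8+\sqrt q\sum\zeta_b$ except with probability $e^{-\ell E/2}$. Summing over classes, outside a negligible event,
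$$\sum_b\zeta_bA_b\le\ell^{13}+\sqrt q\sum_b\zeta_b.\tag{A4}$$
Note that $q$ is smaller than every fixed power of $1/\log n$.

Let $z_t=\max\{\|P_s-P_t\|^2:|s-t|\le2R\}$, where $s,t$ range over nonzero lags. Cauchy–Schwarz gives $\sum_tz_t\le CR^2\Delta$. Call $b$ *heavy for* $i$ if $z_{b-i}>\Delta/\ell^{14}$, and *light for* $i$ otherwise. Applying (A4) to polynomially many deterministic weight vectors gives three facts.

(a) At most $n/\log^3n$ items are misplaced.

(b) Every cycle of the permutation $\pi$ has diameter less than $\ell^{19}$. Indeed, its steps are at most $R$, so a wider cycle would put $\ell^{14}$ misplaced items in an interval of length $\ell^{19}$.

(c) For every $i$,
$$\sum_{b\text{ light for }i}z_{b-i}A_b\le\Delta/\ell+C\sqrt qR^2\Delta=o(\Delta).$$

**Step 4. Learning the laws.** By (a), for each $t\le\bar t$, a fraction at most $8/\log^2n$ of the pairs used for $\hat P_t$ have a misplaced member. Thus $\|\mathbb E\hat P_t-P_t\|^2\le64z_t/\log^4n$. Together with Lemma A2, this gives
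$$\sum_{1\le|t|\le\bar t}\|\hat P_t-P_t\|^2\le C\Delta/\sqrt{\log n}\tag{A5}$$
outside a negligible event. In particular, the estimated probabilities are bounded below.

By (A5), the squared estimated increments sum to at most $C\Delta$. If $1\le s<\bar t$ and $\|P_{s+1}-P_s\|^2\ge\Delta/(4\ell^{24})$, then the squared estimated increment at $s$ is at least $\Delta/(16\ell^{24})$. At most $C\ell^{24}$ estimated increments are that large, so $s\in H$.

Fix a pair $i<j$ tested in Stage 4. Suppose $b\in\mathcal O$ is heavy for $i$. Then either $|b-i|\le2R$, or an increment of the size just considered lies within $2R$ of $|b-i|$. The same holds for $j$. In all cases $\mathrm{dist}(\pi_b-\rho,H)\le CR$.

By (b), every cycle of $\pi$ that contains $i$, $j$ or such a heavy opponent lies in $W$. Replace these cycles by fixed points, and call the result $\sigma^\circ$. It is a candidate, it ranks $i$ and $j$ correctly, and by (c),
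$$\sum_{a\in\{i,j\}}\sum_{b\in\mathcal O}\|P_{\sigma^\circ_b-a}-P_{b-a}\|^2=o(\Delta).\tag{A6}$$

**Step 5. Rearranging the opponents cannot hide a reversal.** Let $\sigma$ be a candidate with $\sigma_i>\sigma_j$. Let $S(\sigma)$ be the Bhattacharyya distance between one round of the data used for the pair under the true ranking and under $\sigma$, both computed with the true laws. We claim that
$$S(\sigma)\ge\frac{e_i+e_{\sigma_j}}2-o(\Delta).\tag{A7}$$

Put $d_t'=d_t^u+d_t^v\,\mathbb I(t>\log n)$ for $t<n-n/\log n$, and $d'_t=0$ otherwise. Let $\Phi$ be the odd function with
$$\Phi(t)=\tfrac12F(d_0')+\sum_{s=1}^{t-1}F(d_s')\qquad(t\ge1).$$
Every lag under $\sigma$ is within $4R$ of its true value. Lemma A3 therefore gives
$$\begin{aligned}(1+o(1))S(\sigma)\ge{}&\sum_{b\ne i,j}\{\Phi(b-i)-\Phi(\sigma_b-\sigma_i)\}+\sum_{b\ne i,j}\{\Phi(\sigma_b-\sigma_j)-\Phi(b-j)\}\\&+\Phi(j-i)+\Phi(\sigma_i-\sigma_j).\end{aligned}$$
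Opponents outside $\mathcal O$ may be included in these sums, because $\Phi$ is constant near their lags.

Since $\sigma$ is a permutation, $\sigma_b$ runs over all ranks other than $\sigma_i,\sigma_j$. The right side thus equals $\Psi(i,j)+\Psi(\sigma_j,\sigma_i)$, however the opponents are arranged, where for $a<a'$,
$$\begin{aligned}\Psi(a,a')&=\Phi(a'-a)+\sum_{b\ne a,a'}\{\Phi(b-a)-\Phi(b-a')\}\\&=\sum_{s=a}^{a'-1}\{\Phi(s)+\Phi(n-s)\}-\Phi(a'-a).\end{aligned}$$
By (2) and Assumption 2(ii), $\Psi(a,a+1)=e_a/2-o(\Delta)$. If $2\le a'-a\le n/2$, the term $s=a+1$ is at least $\Phi(a'-a)$, so $\Psi(a,a')\ge\Psi(a,a+1)$. Both gaps here are at most $4R$, which proves (A7).

**Step 6. The final test.** Let $L_1=(1-o(1))L$ be the number of remaining rounds. Index the item pairs used in the test by $\alpha$. Let $P_\alpha,Q_\alpha$ be their true-model laws under the true ranking and under $\sigma$. Let $P'_\alpha,Q'_\alpha$ be their estimated laws under $\sigma^\circ$ and under $\sigma$.

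Put $\varepsilon_\alpha=\|P_\alpha-P'_\alpha\|+\|Q_\alpha-Q'_\alpha\|$. Under any permutation, each signed lag occurs at most once per item. Hence (A5) and (A6) give $\sum_\alpha\varepsilon_\alpha^2=o(\Delta)$.

Apply Markov's inequality to the square root of the estimated likelihood ratio. The probability that $\sigma$ is at least as likely as $\sigma^\circ$ is at most
$$\prod_\alpha\Big(\sum_yP_\alpha(y)\sqrt{Q'_\alpha(y)/P'_\alpha(y)}\Big)^{L_1}\le e^{-(1-o(1))LS(\sigma)}\le e^{o(E)}\big(e^{-Le_i}+e^{-Le_{\sigma_j}}\big).$$
The first inequality uses Lemma A1(3), Cauchy–Schwarz and $S(\sigma)\ge c\Delta$. The second uses (A7).

There are $n^{o(1)}=e^{o(E)}$ candidates, each $i$ belongs to $O(R)$ tested pairs, and $|\sigma_j-i|\le6R$. The expected number of wrongly decided pairs is therefore at most $Ze^{o(E)}$.

An inversion of $\hat r$ joins two items within distance $8R$, at least one of which belongs to a wrongly decided pair. Sorting thus multiplies the count by at most $32R$. This proves (3).

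If $L\ge(1+\varepsilon)L^\star$, then $E\ge c\log n$ and $Z\le e^{-\varepsilon E/(1+\varepsilon)}$. Part 2 follows from Markov's inequality. ∎

### Proof of Theorem 3

On either side of zero, $B(P_\gamma,P_{\gamma+\delta})=\{pI(\gamma)/8+o(1)\}\delta^2$ uniformly as $\delta\to0$. The derivative condition and Cauchy–Schwarz give $I\ge c$. Each opponent contributes two such terms to $e_a$, and the direct comparison contributes $O(n^{-2})$. This proves (4), and $e_a\asymp1/n$.

The initial counts of $i<j$ differ in mean by at least $c(j-i)$. By Hoeffding's inequality, errors with $j-i\ge\ell^2$ are negligible, so $\max_b|\pi_b-b|\le R$. By the same inequality, every $\hat P_{k,k'}$ with $k\neq k'$ is within $\ell^{-2}$ of its mean outside a negligible event.

Fix a tested pair $i<j$ and its index $k$. Let $\kappa\asymp1/\ell$ be the difference between the average scores of $\mathcal G_k$ and $\mathcal G_{k+1}$. For $b\in\mathcal G_{k'}$ with $|k'-k|\ge3$, put $\gamma=\theta_i-\theta_b$. All gaps entering $s_{k'}$ have the sign of $\gamma$ and lie within $O(1/\ell)$ of it. Taylor expansion gives, uniformly,
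$$s_{k'}(y)/\kappa=\partial_\gamma\log P_\gamma(y)+o(1).$$

Put $J_i=p\sum_{b\ne i}I(\theta_i-\theta_b)\asymp n$. Only $O(n/\ell)$ opponents are omitted from the test. The difference of the two totals, divided by $\kappa$, is therefore a sum of independent bounded terms with mean $(1+o(1))L(\theta_i-\theta_j)J_i$ and variance at most $(2+o(1))LJ_i$. Since $\theta_i-\theta_j\to0$, Bernstein's inequality bounds the error probability by
$$\exp\{-(1-o(1))L(\theta_i-\theta_j)^2J_i/4\}\le e^{-Le_i+o(E)}.$$
Summing over pairs and sorting, as in Step 6 above, completes the proof. ∎

### Proof of Theorem 4

Let $J=\lfloor n/3\rfloor$. Define the winning probability as $\sin^2(\pi/4+\alpha(\gamma))$, where
$$\alpha(\gamma)=\tfrac12\big[\gamma+n^{-1/2}\,\mathrm{sign}(\gamma)\,\mathbb I\{|\gamma|>(J+\tfrac12)/n\}\big].$$
For two such laws whose angles differ by $\delta\to0$, the Bhattacharyya distance is $(1/2+o(1))\delta^2$ and the Kullback–Leibler divergence is $(2+o(1))\delta^2$. On the scores $-a/n$ we have $d_J\asymp1/n$ and all other $d_t\asymp n^{-2}$, so both assumptions hold.

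For $0<|x|<1$, take
$$\theta_1=-\frac{3-x}{2n},\qquad\theta_2=-\frac{3+x}{2n},\qquad\theta_a=-\frac an\quad(a\ge3).$$
Exactly one opponent, item $J+2$, places items 1 and 2 on opposite sides of the jump. Hence $e_1\sim(1+x^2)/(4n)$. Every other adjacent pair has gap at least $1/n$ and at least one such opponent, so $e_a\ge(2-o(1))/(4n)$. With $\kappa=L/(4n)\gg\log n$,
$$Z=\exp\{-(1+x^2+o(1))\kappa\}.$$

Choose $x=3/4$ and $x=-1/4$. These give opposite orders to items 1 and 2, and the values of $1+x^2$ are $1.5625$ and $1.0625$. The squared differences between their angles, summed over item pairs, equal $(5+o(1))/(8n)$.

Let $\mathsf Q$ be the product law whose angles lie a fraction $0.55$ of the way from the first model to the second. Its divergences from the two models are $(1.5125+o(1))\kappa$ and $(1.0125+o(1))\kappa$. Both log-likelihood ratios have variance $O(\kappa)$ under $\mathsf Q$.

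Under $\mathsf Q$, any estimator outputs one of the two orders with probability at least $1/2$. That order is wrong in one of the models. By Chebyshev's inequality and a change of measure, its probability in that model is at least $Ze^{(0.05-o(1))\kappa}$. Since $E\asymp\kappa$, this contradicts (3). ∎

### Proof of Theorem 5

For binarized data and in case 1, Theorem 3 applies with $I=I_u$ and $I=I_u+I_v$, respectively. By (4), uniformly in $a$,
$$ne_a=\frac p4\Big\{\int_0^{a/n}I+\int_0^{1-a/n}I\Big\}+o(1).$$
By continuity, a positive fraction of the indices lie within any fixed tolerance of the minimum. Hence $L^\star\sim\log n/\min_ae_a$, which gives both formulas.

In case 2, $V_\gamma$ is an exponential family with statistic $\sqrt k$ and parameter $\lambda\sqrt{|\gamma|}$. Put $v_0=\mathrm{Var}(\sqrt{X_0})$. Expanding the log-partition function gives
$$d_t^v=\frac{\lambda^2}{8n}\big(\sqrt{t+1}-\sqrt t\big)^2\big\{v_0+O(\sqrt{t/n})\big\},\qquad d_t^u=O(n^{-2}).$$
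Thus $\Delta\asymp(\log n)/n$, and the lags in $\mathcal I^v$ carry a fraction $1/3+o(1)$ of it. The sum in Assumption 2(ii) is $O(\ell/n)$. Both assumptions hold, so Theorem 2 applies. By (2),
$$e_a=\frac{p\lambda^2v_0}{16n}\{\log a+\log(n-a)+O(1)\}.$$
If $s=Lp\lambda^2v_0/(16n)$ is fixed in $(0,1)$, then $Z\asymp\sum_a\{a(n-a)\}^{-s}\asymp n^{1-2s}$. The threshold is $s=1/2$.

In case 3, one increment, at a lag near $\gamma_0n$, equals $B(V^-,V^+)+o(1)$, and the others sum to $O(1/n)$. Both assumptions hold. This increment occurs in at least one of the sums in (2) for every $a$, and in exactly one for a positive fraction of the indices. The formula follows. ∎

## A.3 Proof of Lemmas

**Lemma A1.** *Consider laws on a fixed finite alphabet with probabilities bounded below.*

1. *$B(P,Q)\asymp\|P-Q\|^2$. Both $\max_y\log^2\{P(y)/Q(y)\}$ and the Kullback–Leibler divergence are at most $CB(P,Q)$. If the alphabet consists of integers and $P\preceq Q$, the difference of the means is of order $\|P-Q\|$.*
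2. *If $P_1\preceq P_2\preceq P_3$, then $B(P_1,P_3)\ge B(P_1,P_2)+B(P_2,P_3)$.*
3. *With $\varepsilon=\|P-P'\|+\|Q-Q'\|$,*
$$\sum_yP\sqrt{Q'/P'}\le\exp\big\{-B(P,Q)+C\varepsilon\sqrt{B(P,Q)}+C\varepsilon^2\big\}.$$

**Proof.** For part 1, use $1-e^{-B(P,Q)}=\|\sqrt P-\sqrt Q\|^2/2$ and Taylor expansion away from zero. The order $\preceq$ implies stochastic order, under which the difference of the means is the $\ell_1$ distance between the distribution functions.

For part 2, write $e^{-B(P_1,P_3)}=\mathbb E_{P_2}\big[\sqrt{P_1/P_2}\sqrt{P_3/P_2}\big]$. The two factors are monotone in opposite directions. By Chebyshev's association inequality, the expectation is at most the product of their expectations.

For part 3,
$$\sum P\sqrt{Q'/P'}=\sum\sqrt{P'Q'}+\sum(P-P')\big(\sqrt{Q'/P'}-1\big).$$
The last sum is at most $C\varepsilon(\|P-Q\|+\varepsilon)$. Expanding $\|\sqrt{P'}-\sqrt{Q'}\|^2$ shows that $\sum\sqrt{P'Q'}\le e^{-B(P,Q)}+C\varepsilon\|P-Q\|$. The claim follows because $e^{-B(P,Q)}\ge c$. ∎

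**Lemma A2.** *In the setting of Theorem 2, let $\xi_t$, $1\le|t|\le\bar t$, be independent. Suppose each is a centered average of $(n-|t|)L_0$ independent, uniformly bounded variables. Then $\sum_t\xi_t^2\le\Delta/\sqrt{\log n}$ outside a negligible event.*

**Proof.** Each $\xi_t$ is sub-Gaussian with variance proxy $s_t^2=C/\{(n-|t|)L_0\}$, and $\sum_ts_t^2\le C\ell/L_0$. For $\lambda=cnL_0/\log n$ with $c$ small, $\mathbb Ee^{\lambda\xi_t^2}\le e^{2\lambda s_t^2}$. By Markov's inequality, except with probability $e^{-\ell E}$,
$$\sum_t\xi_t^2\le\frac{C\ell}{L_0}+\frac{\ell E}\lambda\le C\Delta\ell^3\Big(\frac1E+\frac{\log n}n\Big).$$
The claim follows from $E\ge c\log n$. ∎

**Lemma A3.** *Let $\Phi$ be as in Step 5 of the proof of Theorem 2. Uniformly over nonzero lags with $|s-t|\le4R$,*
$$B(P_s,P_t)\ge(1-o(1))|\Phi(s)-\Phi(t)|.$$

**Proof.** Let $x_1,\dots,x_k$ be the values of $d'$ on the steps between $s$ and $t$, counting $-1\to1$ as one step. Then $|\Phi(s)-\Phi(t)|=\sum_iF(x_i)$.

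If $s,t$ have the same sign, apply Lemma A1(2) to both components. If they have opposite signs, all lags involved are below $\log n$ in absolute value. Then $d'$ contains only the $u$ component, and we apply the lemma to that component. In both cases,
$$B(P_s,P_t)\ge F\Big(\sum_ix_i\Big).$$
For $p=1$ we have $F(x)=x$, and the proof is complete.

For $p<1$, relabel so that $x_1$ is largest. Assumption 2(iii) gives $\sum_{i\ge2}x_i\le\eta$ with $\eta\to0$ uniformly. The function $F$ is increasing and satisfies $p(1-e^{-x})\le F(x)\le px$.

If $x_1\ge\sqrt\eta$, then $\sum_{i\ge2}F(x_i)\le C\sqrt\eta\,F(x_1)$, while $F(\sum_ix_i)\ge F(x_1)$. Otherwise $\sum_ix_i\le2\sqrt\eta$, and
$$F\Big(\sum_ix_i\Big)\ge(1-\sqrt\eta)\,p\sum_ix_i\ge(1-\sqrt\eta)\sum_iF(x_i).$$
Either case gives the claim. ∎
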